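# Every Matrix with Positive Trace Is an Equilibrium Price Impact

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which cross price impacts are consistent with equilibrium in the one-period, many-asset Kyle game with one risk-neutral insider and independent Gaussian noise. With $d\ge2$ assets and standardized noise, a nonzero matrix is the expected price impact of some equilibrium, for some bounded payoff distribution, if and only if its trace is positive. The equilibrium can be taken in pure strategies. Thus an asset's own price impact can be negative, and the impact matrix can be arbitrarily close to antisymmetric. In the continuum game of Keller and Tseng (2026), every finite-rank kernel with admissible Hölder regularity and positive noise-weighted trace arises from some bounded payoff family. Our examples use rare, extreme signals, and a lower bound shows that nearly traceless impact requires them.

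## 1 Introduction

In the model of Kyle (1985), order flow moves the price through one positive coefficient. With many assets this coefficient becomes a matrix, and several theories agree on its shape. It is symmetric and positive definite in the linear Gaussian equilibrium (Caballé and Krishnan, 1994). With one perfectly informed insider there is no other linear equilibrium (García del Molino et al., 2020). In continuous time, Back et al. (2021) construct equilibria for general payoff distributions in which the matrix is the Hessian of a convex function. In reduced-form linear models, symmetry follows from the absence of price manipulation (Schneider and Lillo, 2019).

Keller and Tseng (2026) formulate a one-period game with a continuum of claims and essentially arbitrary payoffs. They express cross impact as an expected posterior covariance between payoffs and informed demand, and propose it as a source of testable restrictions. This raises the question of how much can be said about cross impact at that level of generality.

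In this paper, we show that when payoffs are unrestricted, equilibrium places just one restriction on the impact matrix. With standardized noise, its trace is the insider's expected profit, so it is positive unless there is no private information. Conversely, for $d\ge2$, every $d\times d$ matrix with positive trace is exactly the expected impact of a pure-strategy equilibrium with bounded payoffs (Theorem 6.2). The payoff distribution depends on the matrix, and we do not claim that the equilibrium is unique. We use the model and the impact formula of Keller and Tseng, but not their equilibrium construction.

The statement is of the kind proved for excess demand by Sonnenschein (1973), Mantel (1974) and Debreu (1974). The closest examples we know are those of Admati (1985), where a price can rise with the asset's own supply in a competitive economy of risk-averse traders. A strategic insider creates a different obstacle. If prices were linear and some portfolio had negative impact, he could earn unbounded profit. Our pricing rules must deter every such deviation while remaining Bayesian.

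The construction rests on two observations. First, a very rare type with an extreme value and a large order is almost always mistaken for an ordinary type, its *host*. Suppose the rare type has value direction $u$ and order direction $p$, and the host orders $x$. Then, for some weight $\nu$, the rare type adds $\nu\,up^{\mathsf T}$ to expected impact and $\nu\langle u,x\rangle p$ to the host's mass-weighted marginal cost. The cost rises exponentially beyond $x$, so rare types can act as position limits. Second, if $u\perp x$, the marginal cost vanishes and the weight $\nu$ is free. We use nested layers of rare types to add such terms one at a time. The idea that improbable types can govern equilibrium behavior is familiar from Rubinstein (1989) and Weinstein and Yildiz (2007), although the mechanism here is different.

Section 2 sets up the model and proves the trace restriction. Section 3 gives the geometry of the layers. Section 4 shows how they confine the insider, and Section 5 uses them to accumulate cross impact. Section 6 closes the construction to an exact equilibrium. Section 7 treats contingent claims and realized impact, and Section 8 concludes.

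## 2 Model

### 2.1 The Trading Game

Claims are indexed by $\tau$ in a compact interval $I$. Fix $\beta\in(\frac12,1]$ and a positive noise intensity $\sigma\in C^\beta(I)$. The insider observes a signal $s$, under which claim $\tau$ is worth $\eta(\tau,s)$, and orders $W(\cdot,s)\in C^\beta(I)$. The market maker sees
$$dY_\tau=W(\tau,s)\,d\tau+\sigma(\tau)\,dB_\tau,$$
where $B$ is an independent Brownian motion, and prices each claim at its posterior mean. An equilibrium is a continuous strategy $s\mapsto W(\cdot,s)$ that maximizes expected profit at every signal, given the prices it induces. Its cross-impact kernel (Keller and Tseng, 2026, Section 7.2) is
$$\Lambda(\tau,\tau')=\sigma^{-2}(\tau')\,\mathbb E\operatorname{Cov}\big(\eta(\tau,s),W(\tau',s)\mid Y\big).\tag{1}$$

We work with finitely many assets until Section 7.

### 2.2 The $d$-Asset Game

Let $Z$ be standard Gaussian in $\mathbb R^d$, $d\ge2$, with density $\phi$. A **population** is a finite nonzero measure $m$ on pairs $(x,v)\in\mathbb R^d\times\mathbb R^d$ of orders and values, with $v$ bounded. It determines the order-flow density, the price and the expected price,
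$$f(y)=\int\phi(y-x)\,dm,\qquad P(y)=\frac1{f(y)}\int v\,\phi(y-x)\,dm,\qquad \bar P(x)=\mathbb E P(x+Z).$$
The insider's profit and the **expected price impact** are
$$J_v(x)=\langle x,v-\bar P(x)\rangle,\qquad \Lambda(m)=\int D\bar P(x)\,dm .$$

**Equilibrium Definition.** A population is an *equilibrium* if $x$ maximizes $J_v$ over $\mathbb R^d$ for $m$-almost every $(x,v)$. It is *pure* if it is the image of a measure on a signal space $S$ under a continuous map $s\mapsto(x(s),v(s))$, with $v$ bounded and $x(s)$ optimal for every $s$. Here $S$ is a Borel subset of a Euclidean space.

Multiplying $m$, or all values, by a positive constant preserves equilibrium and multiplies $\Lambda$ by that constant. We may therefore postpone normalizing $m$ to a probability.

When $m$ is the law of $(X,V)$, independent of $Z$, put $Y=X+Z$. Differentiation gives $DP(Y)=\operatorname{Cov}(V,X\mid Y)=-\operatorname{Cov}(V,Z\mid Y)$ and $D\bar P(x)=\mathbb E[P(x+Z)Z^{\mathsf T}]$. Hence
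$$\Lambda=\mathbb E[P(Y)Z^{\mathsf T}]=\mathbb E\operatorname{Cov}(V,X\mid Y)=\mathbb E\,DP(Y),\tag{2}$$
in agreement with (1). The entry $\Lambda_{ii}$ is also the noise traders' expected loss in asset $i$.

### 2.3 The Trace Restriction

We write $\|\cdot\|$ for the Hilbert–Schmidt norm.

**Proposition 2.1.** *Consider an equilibrium in which $V$ is bounded and not constant. Let $\Delta$ be the diameter of its support and $\varsigma^2=\mathbb E|V-\mathbb EV|^2$. Then*
$$\operatorname{tr}\Lambda=\mathbb E J_V(X)\ge\frac{\varsigma^2}{2\Delta}>0,\qquad \frac{\Delta}{\varsigma}\ge\frac{\|\Lambda\|}{2\operatorname{tr}\Lambda}.$$

*Proof.* Let $F_N(x)=\min(1,N/|x|)\,x$, which is bounded and $1$-Lipschitz. Since $P(Y)=\mathbb E[V\mid Y]$,
$$\mathbb E\big[\min(1,N/|X|)J_V(X)\big]=\mathbb E\langle F_N(X)-F_N(Y),V-P(Y)\rangle .$$
We have $J_V(X)\ge0$. Monotone and dominated convergence give $\mathbb EJ_V(X)=\mathbb E\langle Z,P(Y)\rangle=\operatorname{tr}\Lambda$.

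For a unit vector $h$, the variable $\langle h,P(x+Z)\rangle$ has standard deviation at most $\Delta/2$, so $\langle h,D\bar P(x)h\rangle\le\Delta/2$. Thus $J_v(x)\ge\langle x,v-\bar P(0)\rangle-\frac\Delta2|x|^2$, and $\sup J_v\ge|v-\bar P(0)|^2/(2\Delta)$. Averaging gives the first bound. Bessel's inequality in (2) gives $\|\Lambda\|\le\varsigma$, and the second bound follows. ∎

The identity is the usual statement that the insider gains what noise traders lose. The second bound says that nearly traceless impact requires a payoff range of many standard deviations.

Below, $c$ and $K$ are positive constants that may change from line to line. They may depend on fixed data, but not on the point $x$ or on the parameters $r$ and $N$ introduced later.

## 3 Layers of Types

A set of vectors *positively spans* $\mathbb R^d$ if its nonnegative combinations fill $\mathbb R^d$.

**Definition 1.** A **layer** is a finite set $\mathcal L$ of pairs $(p_g,u_g)$ such that $\{p_g\}$ and $\{u_g\}$ each positively span $\mathbb R^d$, and
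$$\langle u_g,p_g-p_{g'}\rangle>0\qquad\text{for }g'\ne g.\tag{3}$$
It is **round** if $p_g=u_g$ is a unit vector for every $g$. A vector $p$ has **host** $g$ if $g$ is the unique maximizer of $\langle p,p_g\rangle$.

The vector $p_g$ will be proportional to an order, and $u_g$ to a value.

**Definition 2.** A layer $\mathcal L'=\{(p'_k,u'_k)\}$ **guards** $\mathcal L$ if the following hold.

(a) Each $p'_k$ has a host $g(k)$ in $\mathcal L$, and $\langle u'_k,p_{g(k)}\rangle\ge0$. We call $k$ **active** if this number is positive, and **neutral** otherwise.

(b) Each $u_g$ is interior to the cone $\mathcal C_g$ generated by the active $p'_k$ with host $g$.

(c) Put $\ell_k(x)=\langle p'_k,x-p_{g(k)}\rangle$ and $\psi(x)=\max_{k\text{ active}}\ell_k(x)_+$. There is $\epsilon_0>0$ such that $\ell_k(x)\le\psi(x)/2$ whenever $k$ is active and $\langle u'_k,x\rangle\le\epsilon_0$, and whenever $k$ is neutral and $\langle u'_k,x\rangle\le0$.

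Condition (b) lets the guards balance the first-order conditions of $\mathcal L$. Condition (c) ensures that any gain from imitating one guard is outweighed by the cost of imitating another.

**Lemma 3.1.** *Let $\mathcal L$ be a layer.*

*(i) Some round layer guards $\mathcal L$, with every pair active.*

*(ii) Let $a_0,t_0$ be orthonormal. There is a round layer $\mathcal L'$ as in (i), and a layer $\mathcal L''$ guarding $\mathcal L'$ with exactly one neutral pair $(b,a)$. The pair $(b,a)$ can be taken arbitrarily close to $(t_0/2,a_0)$.*

*Proof.* By a *cluster* at $u\neq0$ we mean $d$ unit vectors near $u/|u|$ whose cone has $u$ in its interior. Clusters can be taken arbitrarily tight.

(i) Let $\mathcal N$ be a union of clusters at the $u_g$. By (3), a tight cluster at $u_g$ is hosted by $g$. The pairs $(n,n)$, $n\in\mathcal N$, form a round layer satisfying (b). They are active because $\max_g\langle n,p_g\rangle>0$. If $\epsilon_0$ is the least of these maxima, then $\langle n,x\rangle\le\epsilon_0$ makes the corresponding $\ell_k(x)$ nonpositive, which gives (c). The same argument allows us to add finitely many further unit vectors that have hosts.

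(ii) *Step 1: The round layer.* Choose a unit vector $a$ near $a_0$ that is orthogonal to no element of $\mathcal N$ and parallel to no $p_g-p_{g'}$. Call $\langle a,x\rangle$ the height of $x$, and write $x_\perp$ for its projection on $a^\perp$. Fix $\kappa<1$ with $|n_\perp|<\kappa$ for all $n\in\mathcal N$.

Vectors with a host are dense in the unit sphere of $a^\perp$. Choose a finite set $E$ of them that contains some $t$ near $t_0$ and satisfies $\max_{n\in E}\langle n,x\rangle\ge\kappa|x_\perp|$ for all $x$. Let $\mathcal L'$ be the round layer on $\mathcal N\cup E$. From now on, hosts refer to $\mathcal L'$.

*Step 2: The flat layer.* At each $n\in\mathcal N$ choose a cluster whose members $n'$ have host $n$, have height of the same sign as $n$, and satisfy $|n'_\perp|<\kappa\langle n',n\rangle$. Choose $h>0$ so small that $h<|\langle a,n'\rangle|/2$ for all these $n'$, and that
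$$b=t/2+ha$$
has host $t$ and length less than one. For small $\zeta>0$, set
$$F_\pm(p)=\pm\langle a,p\rangle+\zeta|p_\perp-t/2|^2 .$$
The layer $\mathcal L''$ has three kinds of pairs.

- *Rim pairs* $(n',n')$. Here $n'$ runs through $E$ and through a cluster at each $n\in E$. The cluster is hosted by $n$, and its heights are below $h/2$ in absolute value.
- *Flat pairs* $(p,\nabla F_\pm(p))$, one for each member $n'$ of the clusters at $\mathcal N$. The sign is that of the height of $n'$, and $p=\xi n'$ solves $F_\pm(p)=h$ with $\xi$ near $h/|\langle a,n'\rangle|$. Thus $0<\xi<1/2$.
- The pair $(b,\nabla F_+(b))=(b,a)$. Note that $F_+(b)=h$ and $|b|>1/2$.

Inequality (3) holds for rim pairs because all positions are distinct and lie in the unit ball. For distinct $p,\tilde p$ on the same surface $F_\pm=h$,
$$\langle\nabla F_\pm(p),p-\tilde p\rangle=\zeta|p_\perp-\tilde p_\perp|^2>0.$$
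The remaining instances of (3) are strict at $\zeta=0$, so they hold for small $\zeta$.

Rim pairs are active. So are flat pairs, since $\langle\nabla F_\pm(p),n\rangle\to|\langle a,n\rangle|$ as $\zeta\to0$. The pair $(b,a)$ is neutral, since $a\perp t$. The clusters give (b), and so the positions positively span. The value directions also positively span, because they include $E$ and vectors of both signs of height.

*Step 3: Condition (c).* Rim pairs are treated as in (i). Those from $E$ give
$$\psi(x)\ge\langle t,x\rangle-1,\qquad \psi(x)\ge\kappa|x_\perp|-1 .$$
If $\langle a,x\rangle\le0$, then $\langle b,x-t\rangle\le\frac12(\langle t,x\rangle-1)\le\psi(x)/2$. This settles the neutral pair.

For a flat pair, $\langle\nabla F_\pm(p),x\rangle\le\epsilon_0$ implies $\pm\langle a,x\rangle\le\epsilon_0+2\zeta|x_\perp|$. Therefore
$$\langle n',x\rangle\le(|n'_\perp|+2\zeta)|x_\perp|+\epsilon_0 .$$
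Put $\lambda=\langle n',n\rangle-\epsilon_0$. For small $\zeta$ and $\epsilon_0$ we have $0<\lambda\le1$ and $|n'_\perp|+2\zeta\le\kappa\lambda$. Then
$$\langle p,x-n\rangle\le\xi\lambda(\kappa|x_\perp|-1)\le\psi(x)/2 .\qquad∎$$

## 4 The Insider's Choice Behind a Wall

### 4.1 The Market Maker's Inference

For a population with order-flow density $f$, define
$$G(x,x')=\int\frac{\phi(y-x)\phi(y-x')}{f(y)}\,dy,\qquad\text{so that}\qquad \bar P(x)=\int v'\,G(x,x')\,dm(x',v').$$
Suppose type $j$ has mass $m_j>0$ and order $x_j$. Its posterior probability is $\pi_j(y)=m_j\phi(y-x_j)/f(y)\le1$. Completing the square gives
$$m_jG(x_j+h,x')=\mathbb E\Big[\pi_j(x'+Z)\,e^{\langle h,x'+Z-x_j\rangle-|h|^2/2}\Big]=e^{\langle h,x'-x_j\rangle}\,\mathbb E\,\pi_j(x'+h+Z).\tag{4}$$

The function $G(\cdot,x')$ is entire, and $|G(x+i\xi,x')|\le e^{|\xi|^2/2}G(x,x')$. Consider a sequence of mixtures of such functions, possibly evaluated at $x_j+z/r$ with $r\ge1$. Suppose it converges pointwise, and stays locally bounded when the coefficients are replaced by their norms. By Montel's theorem it then converges locally in $C^2$. All $C^2$ limits below are obtained this way.

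### 4.2 Frames

Let $\mathcal L'$ guard $\mathcal L$. A **frame** is a finite set of types $j$, with masses $m_j>0$ and orders $x_j$, of the following form. For some $R>0$, each $g\in\mathcal L$ gives an **outer** type with order $x_g=Rp_g$. All other types are **inner**, and their orders lie in the interior of the convex hull of the outer orders.

We now write $\ell_k(x)=\langle p'_k,x-x_{g(k)}\rangle$ and
$$\psi_\delta(x)=\max_{k\text{ active}}\big(\ell_k(x)-\delta|x-x_{g(k)}|\big)_+,\qquad \Pi=\{\psi_0=0\}.$$
Condition (c) holds for these $\ell_k$ and $\psi_0$, with $R\epsilon_0$ in place of $\epsilon_0$. The active $p'_k$ positively span by (b), so
$$|x|\le K(1+\psi_\delta(x))\qquad\text{for small }\delta\ge0.\tag{5}$$
Thus $\Pi$ is a compact polytope containing all the orders. If $\gamma$ is interior to $\mathcal C_g$, there are $c,A>0$ such that
$$\langle\gamma,h\rangle+2c|h|\le A\max_{k\text{ active},\,g(k)=g}\langle p'_k,h\rangle_+\qquad\text{for all }h.\tag{6}$$

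A **parameter** $\theta$ consists of values $v_j$ and weights $\nu_k$, $k\in\mathcal L'$. It defines the population $m=\sum_jm_j\delta_{(x_j,v_j)}$ and the measure $\nu=\sum_k\nu_k\delta_{(p'_k,u'_k)}$ on pairs $(p,u)$. When $\mathcal L'$ is round we allow one further weight $\nu_0$, which adds to $\nu$ that multiple of the uniform distribution on $\{(n,n):|n|=1\}$. Let $\nu^g$ be the part of $\nu$ on which $p$ has host $g$, and let $\nu^j=0$ for inner $j$. Define the linear maps
$$(T\theta)_j=m_j\nabla J_{v_j}(x_j)-\int\langle u,x_j\rangle\,p\,d\nu^j,\qquad \Gamma\theta=\Lambda(m)+\int up^{\mathsf T}d\nu .$$

**Definition 3.** A parameter is **balanced** if $T\theta=0$, all $\nu_k>0$ for $k\in\mathcal L'$, $\nu_0\ge0$, and:

- each $x_j$ is the unique maximizer of $J_{v_j}$ on $\Pi$;
- $D^2J_{v_j}(x_j)$ is negative definite for inner $j$;
- $\nabla J_{v_g}(x_g)$ is interior to $\mathcal C_g$ for outer $g$.

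Balanced parameters form a convex set.

### 4.3 Enforcing Position Limits

A balanced parameter describes an equilibrium with orders restricted to $\Pi$. The next lemma replaces this restriction by a price term $Q_r$, which we call a wall.

**Lemma 4.1.** *Fix a frame, and let $\theta_r\to\theta$ as $r\to\infty$. Let $\bar P_r=\bar P^0_r+Q_r$ be a sum of smooth maps. Assume that the $\bar P^0_r$ are uniformly bounded and converge locally in $C^2$ to the frame's expected price under $\theta$. Assume also:*

*(W1) $Q_r\to0$ in $C^2$ near each inner order.*

*(W2) For outer $g$, $\;m_g\,rQ_r(x_g+z/r)\to\int u\,e^{\langle p,z\rangle}d\nu^g$, locally in $C^2$ as functions of $z$.*

*Put $J_{j,r}(x)=\langle x,v_{j,r}-\bar P_r(x)\rangle$. Then*
$$m_j\nabla J_{j,r}(x_j)\to(T\theta)_j,\qquad \sum_jm_jD\bar P_r(x_j)\to\Gamma\theta.\tag{7}$$

*Suppose further that $\theta$ is balanced and that $\nabla J_{j,r}(x_j)=0$ for all $j$. Let $D_r$ be $\mathbb R^d$ or a centered ball of radius at least $r$, and assume:*

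*(W3) For every small $\delta>0$ and every $A>0$ there is $K$ such that, for large $r$,*
$$B_r(x):=\langle x,Q_r(x)\rangle\ge A\psi_\delta(x)-K/r\qquad\text{on }D_r .$$

*Then, for large $r$, each $x_j$ is the unique maximizer of $J_{j,r}$ on $D_r$, with negative definite Hessian.*

*Proof.* By (W1) and (W2), $Q_r(x_j)\to0$ and $m_jDQ_r(x_j)\to\int up^{\mathsf T}d\nu^j$. This gives (7).

For the second assertion, suppose that along a subsequence there are points $x^r\ne x_j$ in $D_r$ with $J_{j,r}(x^r)\ge J_{j,r}(x_j)$. Apart from $B_r$, profit grows at most linearly. So (5) and (W3), with $A$ large, show that $x^r$ is bounded. Any limit point $\bar x$ satisfies
$$J_{v_j}(\bar x)-A\psi_\delta(\bar x)\ge J_{v_j}(x_j)$$
for all $A$ and all small $\delta$. Hence $\bar x\in\Pi$, and then $\bar x=x_j$.

If $j$ is inner, (W1) shows that $J_{j,r}$ has negative definite Hessian on a fixed ball about its critical point $x_j$. This is a contradiction.

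If $j=g$ is outer, put $h=x^r-x_g$. Apply (6) to $\gamma=\nabla J_{v_g}(x_g)$ and take $\delta\le c/A$. Since $B_r(x_g)=O(1/r)$,
$$0\le\langle\gamma,h\rangle+o(|h|)-A\psi_\delta(x_g+h)+K/r\le-c|h|+o(|h|)+K/r .$$
Thus $rh$ is bounded. By (W2), the Hessian of $z\mapsto rJ_{g,r}(x_g+z/r)$ converges locally uniformly to
$$-m_g^{-1}\int\langle u,x_g\rangle\,e^{\langle p,z\rangle}pp^{\mathsf T}d\nu^g .$$
This is negative definite, because $\langle u,x_g\rangle\ge0$ under $\nu^g$ and the active $p'_k$ hosted by $g$ span $\mathbb R^d$. Since $z=0$ is a critical point, we again have a contradiction. ∎

## 5 Accumulating Cross Impact

A type with mass $\mu$ and value $wu/\mu$ still affects prices as $\mu\to0$, although it disappears from $f$. We first carry the outermost layer in this limiting form.

**Definition 4.** A **scaffold** consists of finitely many types $(m_j,x_j)$, a layer $\mathcal L$ and a radius $R$. A **loading** assigns values $v_j$ and weights $w_g$, $g\in\mathcal L$, and defines
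$$\bar P(x)=\sum_jm_jv_jG(x,x_j)+\sum_gw_gu_gG(x,Rp_g),\qquad\Lambda=\sum_jm_jD\bar P(x_j).$$
Here $G$ is computed from the types alone, and $J_v$ is computed from this $\bar P$.

- A loading is **stable** if $0<w_g\le1$ and each $x_j$ is the unique global maximizer of $J_{v_j}$, with negative definite Hessian.
- A scaffold is **regular** if the linear map from loadings to $(\nabla J_{v_j}(x_j))_j$ is onto.
- A finite set $\mathcal M$ of matrices is **attainable with $\mathcal L$** if there is a sequence of regular scaffolds with layer $\mathcal L$, with $R\to\infty$ and $\max_j|x_j|=o(R)$, which for each $M\in\mathcal M$ carry stable loadings with $\Lambda\to M$.

We will use an elementary fact about linear maps between finite-dimensional spaces.

(∗) If $T_n\to T$ and $T$ is onto, then $T_n$ is eventually onto, and every element of $\ker T$ is a limit of elements of $\ker T_n$.

In the next two lemmas, $\mathcal M$ is attainable with $\mathcal L$, and $\mathcal L'$ guards $\mathcal L$ with at most one neutral pair. If there is none, put $\mathcal M'=\mathcal M$. If it is $(b,a)$, fix any $\alpha>0$ and put
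$$\mathcal M'=\mathcal M\cup(\mathcal M+\alpha\,ab^{\mathsf T}).$$

**Lemma 5.1.** *For every $\varepsilon>0$ there is a frame for $(\mathcal L,\mathcal L')$ in which $T$ is onto and each $M\in\mathcal M'$ has a balanced parameter with $\|\Gamma\theta-M\|<\varepsilon$. This holds without the weight $\nu_0$. If $\mathcal L'$ is round, it also holds with $\nu_0>0$.*

*Proof.* By (b), we can write $u_g=\sum_kc_k\langle u'_k,p_g\rangle p'_k$ with all $c_k>0$, the sum running over active $k$ hosted by $g$. Take a scaffold far along the given sequence, and one of its given stable loadings. Set $\nu_k=c_kw_{g(k)}/R$ for active $k$. Give the neutral pair, if present, the weight $1/R$ or $\alpha+1/R$, according to the target $M$. Then
$$w_gu_g=\int\langle u,Rp_g\rangle\,p\,d\nu^g,\qquad\Big\|\Lambda+\int up^{\mathsf T}d\nu-M\Big\|<\varepsilon .\tag{8}$$
In the round case we can include a small $\nu_0>0$ and preserve (8) by a small change in the active weights.

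Fix this scaffold and regard its types as inner. Add outer types with mass $\mu$, order $Rp_g$ and value $v_g=w_gu_g/\mu$. This is a frame, because $\max_j|x_j|=o(R)$. As $\mu\downarrow0$, its kernel $G$ increases to that of the scaffold. Hence its expected price converges to the scaffold's, and $\mu J_{v_g}\to w_g\langle u_g,\cdot\rangle$, both locally in $C^2$.

View $T$ and $\Gamma$ as linear maps of the inner values, the $w_g$ and $\nu$. Both converge as $\mu\downarrow0$. The limit of $\Gamma$ is $\Lambda+\int up^{\mathsf T}d\nu$. The limit of $T$ has the scaffold's $m_j\nabla J_{v_j}(x_j)$ as its inner components. Its outer components are the differences of the two sides of the identity in (8). It is onto: regularity controls the inner components, and the active weights then control the outer ones.

By (∗), our chosen parameter is a limit of parameters with $T\theta=0$. These are balanced for small $\mu$. For inner types, use stability, the exact first-order condition and $C^2$ convergence on the compact set $\Pi$. For outer types, (6) gives $\langle u_g,h\rangle\le-2c|h|$ whenever $x_g+h\in\Pi$, and $\mu\nabla J_{v_g}\to w_gu_g$ uniformly on the convex set $\Pi$. Since $\mathcal M'$ is finite, one scaffold and one $\mu$ serve all targets. ∎

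**Lemma 5.2.** *The set $\mathcal M'$ is attainable with $\mathcal L'$.*

*Proof.* Take the frame from Lemma 5.1, without $\nu_0$. Form the scaffold with the same types, layer $\mathcal L'$ and radius $r$. A parameter $\theta$ gives a loading with weights $\nu_k/r$. This adds to the frame's expected price the term
$$Q_r(x)=\frac1r\sum_k\nu_ku'_k\,G(x,rp'_k).$$
For $g=g(k)$ and $h=x-x_g$, identity (4) reads
$$m_gG(x,rp'_k)=e^{r\ell_k(x)-\langle h,x_g\rangle}\;\mathbb E\,\pi_g(rp'_k+h+Z).\tag{9}$$
The order $x_g$ uniquely maximizes $\langle p'_k,x_j\rangle$ among all orders of the frame. So the expectation in (9) tends to one, locally uniformly in $h$, and $\ell_k(x_j)<0$ for $j\ne g$. This proves (W1) and (W2).

The same maximality gives $\pi_g(rp'_k+y)\ge ce^{-K|y|}$. Hence
$$ce^{r\ell_k(x)-K|x|}\le G(x,rp'_k)\le Ke^{r\ell_k(x)+K|x|}.$$
Suppose the weights converge to positive limits. If $\psi_0(x)>0$, an active $k$ attaining $\psi_0(x)$ has $\langle u'_k,x\rangle>R\epsilon_0$, by (c). Also by (c), every negative term of $B_r(x)$ has $\ell_k(x)\le\psi_0(x)/2$. Using (5), and enlarging $K$ to cover the case $\psi_0=0$, we obtain for large $r$
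$$rB_r\ge ce^{0.9r\psi_0}-Ke^{0.6r\psi_0}\ge Ar\psi_0-K_A .$$
Since $\psi_0\ge\psi_\delta$, this is (W3) on $\mathbb R^d$.

By (7), the linear maps $\theta\mapsto(m_j\nabla J_{j,r}(x_j))_j$ converge to $T$. By (∗), the new scaffolds are regular for large $r$, and each balanced $\theta$ is a limit of parameters satisfying the new first-order conditions. Lemma 4.1 shows that these give stable loadings with $\Lambda\to\Gamma\theta$. Now let $\varepsilon\to0$ in Lemma 5.1, choosing $r$ sufficiently large for each frame. ∎

**Proposition 5.3.** *If $\operatorname{tr}M>0$, then $M$ is interior to the convex hull of a set that is attainable with some layer.*

*Proof.* Start with one type of mass one at the origin, and the layer of pairs $\pm(e_i,e_i)$. Here $G(x,x')=e^{\langle x,x'\rangle}$. The gradient of profit at the origin is $-\sum_gw_gu_g$, so the scaffold is regular. For $\lambda>0$ and large $R$, take value zero and weights $\lambda/(2R)$. Then
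$$J_0(x)=-\frac\lambda R\sum_ix_i\sinh(Rx_i),\qquad\Lambda=\lambda\,\mathrm{Id},$$
and the loading is stable. With $\lambda_0=\operatorname{tr}M/d$, the set $\{\frac12\lambda_0\mathrm{Id},\,2\lambda_0\mathrm{Id}\}$ is therefore attainable.

Matrices $at^{\mathsf T}$ with $a,t$ orthonormal span the traceless matrices. Indeed, they include $e_ie_k^{\mathsf T}$ and $\frac12(e_i+e_k)(e_i-e_k)^{\mathsf T}$ for $i\neq k$. Let $N_1,\dots,N_n$ list a basis of this form together with its negatives. For large $\alpha$, the matrix $M$ is interior to the convex hull of
$$\{\tfrac12\lambda_0\mathrm{Id},\,2\lambda_0\mathrm{Id}\}+\sum_{i=1}^n\{0,\tfrac\alpha2N_i\}.$$
This remains true when the $N_i$ are slightly perturbed. For each $i$ in turn, apply Lemma 3.1(ii) with $ab^{\mathsf T}$ close to $N_i/2$, and then apply Lemma 5.2 twice. The resulting attainable set is such a perturbation. ∎

## 6 Equilibrium

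So far, each layer needs another layer to confine it. We end the sequence with a continuum of types who confine one another.

**Proposition 6.1.** *Fix a frame in which $\mathcal L'$ is round and $T$ is onto. Let $\theta^*$ be balanced, with $\nu_0>0$. For all large $r$ there is a pure equilibrium consisting of:*

- *the types of the frame, with their given masses and orders, and with values tending to those of $\theta^*$ as $r\to\infty$;*
- *further types, over which $\int(1+|v|)\,dm\to0$.*

*If $(T,\Gamma)$ is onto, the equilibrium can be chosen with $\Lambda=\Gamma\theta^*$ exactly.*

*Proof.* Let $\Phi=T$, or $\Phi=(T,\Gamma)$ for the last assertion, and let $\Phi^+$ be a linear right inverse. Let $\Theta$ be a closed ball about $\theta^*$ on which all weights are positive. Put
$$\rho=e^{-r^2/2},\qquad L=\frac1{r\rho}.$$

*Step 1: A restricted game.* Fix $N\ge2r$ and let $D=\{|x|\le N\}$. For each $k\in\mathcal L'\cup\{0\}$, add a group of *far types* with mass $\rho\nu_k$ and value $L(n+\xi/r)$. Here $n=p'_k$, or $n$ is uniform on the unit sphere if $k=0$, and $\xi$ is independent and uniform on the unit ball.

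As in Milgrom and Weber (1985), a strategy for group $k$ is a joint law $\varrho_k$ of an order in $D$ and a value, with the prescribed value marginal. These laws form a weakly compact convex set. The full population is
$$m=\sum_jm_j\delta_{(x_j,v_j)}+\rho\sum_k\nu_k\varrho_k .$$
Let $F(\theta,\varrho)$ be the vector $(m_j\nabla J_{v_j}(x_j))_j$ computed in this population, with $\Lambda(m)$ appended when $\Phi=(T,\Gamma)$.

Send each $\varrho_k$ to the set of strategies maximizing the group's average profit at current prices. Send $\theta$ to the projection on $\Theta$ of
$$\theta^*-\Phi^+\big(F(\theta,\varrho)-\Phi\theta\big).\tag{10}$$
Both $F$ and $J_v(x)$ are jointly continuous in all variables, by dominated convergence. So this correspondence has closed graph and nonempty convex values on a compact convex set. It has a fixed point by the theorem of Glicksberg (1952).

At a fixed point, every $(x',v')$ in the support of the far types has $J_{v'}(x')=U(v')$, where $U(v)=\max_DJ_v$. In Steps 2–6 we consider any sequence of fixed points with $r\to\infty$ and $N\ge2r$. Passing to a subsequence, we assume $\theta_r\to\theta$.

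*Step 2: Far types trade at distance $r$ and go undetected.* Let $f_0$ be the frame's contribution to $f$. Then $q=1-f_0/f$ is the posterior probability of the far types. The outer orders positively span, so $f_0\ge c\phi$ and $\int q\phi\le K\rho$.

Fix $\varepsilon\in(0,1)$ and $|x|\le(1-\varepsilon)r$. Split according to whether $\phi(y-x)/\phi(y)$ exceeds $e^{(1-\varepsilon)r^2/2}$. This gives
$$\mathbb E\,q(x+Z)\le K\rho\,e^{(1-\varepsilon)r^2/2}+\mathbb P(Z_1>\varepsilon r/2)\longrightarrow0.\tag{11}$$
Since $|P|\le K+2Lq$, the order $(1-\varepsilon)r\,v/|v|$ shows that
$$U(v)\ge(1-o(1))Lr\qquad\text{uniformly over far values }v.\tag{12}$$

Let $\mathbb E_*$ denote expectation when $(X,V,n)$ is drawn from the normalized far types and $Y=X+Z$. We have $|\mathbb E_*[V\mid Y]-P(Y)|\le(1+o(1))L(1-q(Y))$. Writing $X=Y-Z$ gives
$$\frac{\mathbb E_*U(V)}{Lr}\le(1+o(1))\,\mathbb E_*H+o(1),\qquad H=\frac{|Y|}r\,(1-q(Y)).\tag{13}$$
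The density of $Y$ under $\mathbb E_*$, multiplied by $1-q$, is at most $Kf_0/\rho$. Hence the event $|Y|>(1+\varepsilon)r$ contributes $o(1)$ to $\mathbb E_*H$.

It follows from (12) and (13) that $H\mathbf 1_{\{|Y|\le(1+\varepsilon)r\}}$ has mean at least $1-o(1)$. This variable never exceeds $1+\varepsilon$. By Markov's inequality, it is at least $1-\sqrt\varepsilon$ with probability at least $1-\sqrt\varepsilon-o(1)$. Since $\varepsilon$ is arbitrary,
$$\frac{\mathbb E_*U(V)}{Lr}\to1,\qquad\text{and}\qquad\frac{U(V)}{Lr}\to1,\quad\frac{|Y|}r\to1,\quad q(Y)\to0\ \text{ in probability}.\tag{14}$$

*Step 3: Far orders align with values.* Because $\nu_0\ge c$, (14) shows that the far values with $U(v)\le(1+o(1))Lr$ have directions that are $o(1)$-dense in the sphere. From $\langle x,\bar P(x)\rangle\ge\langle x,v\rangle-U(v)$ we get
$$\langle x,\bar P(x)\rangle\ge L\big[(1-o(1))|x|-(1+o(1))r\big]\qquad\text{on }D.\tag{15}$$

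Let $(x',v')$ be in the support of the far types. Since $U(v')\le(2+o(1))L|x'|$, (12) gives $|x'|\ge r/3$. Adding (12) and (15) then gives $\langle x',v'\rangle\ge(1-o(1))|x'||v'|$. So the angle between $x'$ and $v'$ tends to zero uniformly. Combining this with (14), we have in probability
$$Y/r-n\to0,\qquad\pi_g(Y)-\mathbf 1_{\{n\text{ has host }g\}}\to0.\tag{16}$$
The second limit uses that $\pi_g$ is $1-q$ times the frame's own posterior, and that almost every $n$ has a host.

*Step 4: Conditions (W1) and (W2).* Split $\bar P=\bar P^0_r+Q_r$ into the contributions of the frame and of the far types. The map $\bar P^0_r=\sum_jv_{j,r}\,\mathbb E\,\pi_j(\cdot+Z)$ is uniformly bounded. By (11), it converges as Lemma 4.1 requires.

Let $x$ be near an inner order, let $x'$ be a far order, and let $g$ maximize $\langle x',x_g\rangle$. Then $\langle x-x_g,x'\rangle\le-cr$, so (4) gives $G(x,x')\le Ke^{-cr}$. This proves (W1).

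Orders with $|x'|>10r$ are negligible. Their posterior probability is at most $Ke^{-10r^2}$ when $|y|\le4r$, and $\mathbb P(|Z|>2r)\le e^{-(2-o(1))r^2}$. Therefore
$$\int_{|x'|>10r}|v'|\,G(x,x')\,dm\le e^{-r^2}\qquad\text{for }|x|\le2r.\tag{17}$$
Write $|\nu|$ for the total mass of $\nu$. By (4), (17) and $r\rho L=1$,
$$m_g\,rQ_r(x_g+z/r)=|\nu|\,\mathbb E_*\Big[\frac VL\,\pi_g(Y)\,e^{\langle z,Y-x_g\rangle/r-|z|^2/(2r^2)}\mathbf 1_{\{|X|\le10r\}}\Big]+o(1).$$
The integrand is bounded in $L^2$, locally uniformly in $z$. So (16) proves (W2).

*Step 5: Condition (W3).* Fix a small $\delta>0$. Since $\mathcal L'$ is round, $\psi_\delta(x)\le|x|$. For $3r/2\le|x|\le N$, (15) gives $B_r(x)\ge L|x|/5$, which suffices. Assume from now on that $|x|\le3r/2$.

First consider far types with $\langle v',x\rangle<0$ and $|x'|\le10r$. Step 3 gives $\langle x',x\rangle\le o(r)|x|$. Some outer $g$ has $\langle x',x_g\rangle\ge cr$, so (4) gives
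$$G(x,x')\le Ke^{o(r)|x|-cr}.$$
Together with (5) and (17), this bounds the total size of the negative contributions to $rB_r(x)$ by $Ke^{r\psi_\delta(x)/20}$.

For any outer $g$, with $h=x-x_g$, the positive contributions total
$$\frac{|\nu|}{m_g}\,\mathbb E_*\Big[\langle x,V/L\rangle_+\,\pi_g(Y)\,e^{\langle h,Y-x_g\rangle-|h|^2/2}\Big].\tag{18}$$
Suppose $\psi_\delta(x)>0$. We claim that (18) is at least $ce^{r\psi_\delta(x)/10}$.

- *Case $|x|\le\delta r/2$.* Let $k$ attain $\psi_\delta(x)$ and take $g=g(k)$. By (16), with probability at least $c$ we have $n=p'_k$, $Y=rn+o(r)$ and $\pi_g(Y)\ge\frac12$. Since $\langle p'_k,x\rangle\ge\langle p'_k,x_g\rangle+\delta|h|\ge c(1+|x|)$, we have $\langle x,V/L\rangle\ge c$ on this event. Since $|h|\le\delta r$, the exponent there is at least $r\ell_k(x)-o(r)|h|-\delta r|h|/2\ge r\psi_\delta(x)$.
- *Case $|x|>\delta r/2$.* The cap $\{n:\langle n,x\rangle\ge0.9|x|\}$ has probability at least $c$, because $\nu_0\ge c$. So for some $g$, with probability at least $c$, the vector $n$ lies in this cap, $Y=rn+o(r)$ and $\pi_g(Y)\ge\frac12$. On this event $\langle x,V/L\rangle\ge c$, and the exponent is at least $(0.9-0.75-o(1))r|x|\ge r\psi_\delta(x)/10$.

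Enlarging $K$ to cover the case $\psi_\delta=0$, we obtain
$$rB_r\ge ce^{r\psi_\delta/10}-Ke^{r\psi_\delta/20},$$
which implies (W3).

*Step 6: The frame's types are optimal.* Since $\|D\bar P\|\le KL$, the integral of $D\bar P$ over the far types is $O(\rho L)=o(1)$. By (7), $F-\Phi\theta_r\to0$. So the projection of (10) is eventually inactive, and $\theta=\theta^*$. Applying $\Phi$ to the fixed-point equation gives
$$F=\Phi\theta^* .$$
In particular, the first-order conditions of the frame's types hold exactly. By Lemma 4.1, their orders are optimal on $D$.

The sequence was arbitrary. Hence, for all large $r$ and all $N\ge2r$, every fixed point is an equilibrium with orders restricted to $D$. It satisfies $F=\Phi\theta^*$ and $\mathbb E_*U(V)\le2Lr$. Its parameter tends to $\theta^*$ as $r\to\infty$, uniformly in $N$.

*Step 7: Removing the restriction.* Fix such an $r$ and let $N\to\infty$. Almost all far values lie in the open shell
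$$O=\{L(1-1/r)<|v|<L(1+1/r)\}.$$
Their density is bounded below on compact subsets of $O$, uniformly in $N$. The functions $U$ are convex and nonnegative, with bounded integrals. They are therefore locally bounded, and locally Lipschitz, on $O$, uniformly in $N$. An optimal order at $v$ is a subgradient of $U$ at $v$. So the populations are tight.

Take a subsequence along which the parameters converge and the populations converge weakly to $m$. Prices are uniformly bounded and converge pointwise. Hence $\bar P$ and $D\bar P$ are uniformly bounded and converge locally uniformly, and $\Lambda$ converges. Every point in the support of $m$ is a limit of points in the approximating supports. Its order is therefore optimal against every order in $\mathbb R^d$.

Finally, in the limit $U(v)=\sup_xJ_v(x)$ is convex and finite on a dense subset of $O$, hence finite on $O$. It is differentiable almost everywhere there, and its gradient is continuous relative to the set where it exists (Rockafellar, 1970, Theorem 25.5). Far values have a density, so almost every far type orders $\nabla U(v)$. Let $S$ be the disjoint union of the frame's types and the Borel set of $v\in O$ at which $\nabla U(v)$ exists and is optimal. This exhibits $m$ as a pure equilibrium. ∎

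**Theorem 6.2.** *Let $d\ge2$, let the noise be standard Gaussian, and let $M$ be a real $d\times d$ matrix. There is a bounded payoff distribution with an equilibrium whose expected price impact is $M$ if and only if $M=0$ or $\operatorname{tr}M>0$. In that case the equilibrium can be taken pure.*

*Proof.* A constant payoff gives $\Lambda=0$, and no trade is then a pure equilibrium. Any other bounded payoff gives $\operatorname{tr}\Lambda>0$, by Proposition 2.1.

Let $\operatorname{tr}M>0$. Take the attainable set from Proposition 5.3, and guard its layer by a round layer as in Lemma 3.1(i). Apply Lemma 5.1 with $\nu_0>0$ and $\varepsilon$ small. We obtain a frame in which $T$ is onto, and finitely many balanced parameters whose images under $\Gamma$ have $M$ in the interior of their convex hull.

Thus $\Gamma$ maps $\ker T$ onto the space of matrices, so $(T,\Gamma)$ is onto. Some convex combination $\theta^*$ of these parameters has $\Gamma\theta^*=M$, and it is balanced with $\nu_0>0$. Proposition 6.1 gives a pure equilibrium population with $\Lambda=M$. Divide it by its total mass, and multiply all values by that mass. ∎

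## 7 Price Discovery

### 7.1 Price Impact Across Contingent Claims

**Corollary 7.1.** *In the game of Section 2.1, let $\mathcal K(\tau,\tau')$ be a finite sum of products $a(\tau)b(\tau')$ with $a,b\in C^\beta(I)$. Suppose that*
$$\int_I\sigma^2(\tau)\,\mathcal K(\tau,\tau)\,d\tau>0 .$$
*Then some prior and bounded payoff family $\eta$ admit an equilibrium with cross-impact kernel $\mathcal K$.*

*If $\mathcal K$ also integrates to zero in each variable, then for all small $\varepsilon>0$ the kernel $\varepsilon\mathcal K$ arises with every $\eta(\cdot,s)$ a positive probability density.*

*Proof.* Take the span of the sections $\mathcal K(\cdot,\tau')$ and $\mathcal K(\tau,\cdot)$. If necessary, add a smooth function of integral zero to make its dimension $d\ge2$. Let $\chi=(\chi_1,\dots,\chi_d)^{\mathsf T}$ be a basis that is orthonormal in $L^2(\sigma^2d\tau)$. Then $\mathcal K(\tau,\tau')=\chi(\tau)^{\mathsf T}M\chi(\tau')$ with $\operatorname{tr}M>0$.

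Take the pure equilibrium of Theorem 6.2, and set
$$\eta(\tau,s)=|I|^{-1}+\langle v(s),\chi(\tau)\rangle,\qquad W(\tau,s)=\sigma^2(\tau)\langle x(s),\chi(\tau)\rangle .$$
By the Cameron–Martin formula, the log-likelihood of signal $s$ is $\langle x(s),\int\chi\,dY\rangle-|x(s)|^2/2$. So claim $\tau$ is priced at $|I|^{-1}+\langle P(\int\chi\,dY),\chi(\tau)\rangle$.

Under any order $W'$, the statistic $\int\chi\,dY$ has the law of $x'+Z$, where $x'=\int\chi W'\,d\tau$. The expected profit is $J_{v(s)}(x')$. Hence $W$ is an equilibrium, and (1) and (2) identify its kernel as $\mathcal K$.

Under the additional hypothesis, $\int\chi\,d\tau=0$. Since $v$ is bounded, replacing it by $\varepsilon v$ makes every $\eta(\cdot,s)$ a positive density. ∎

The sign condition cannot be dropped. Consider any equilibrium of the continuum game with bounded $\eta$ and $\mathbb E\int|W|\,d\tau<\infty$. By (1) and Fubini's theorem, $\int\sigma^2(\tau)\Lambda(\tau,\tau)\,d\tau$ is the insider's expected profit, which is nonnegative.

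### 7.2 Realized Price Impact

Theorem 6.2 concerns an expectation, and in our examples rare order flows drive that expectation. Negative own impact can also hold at almost every realization.

**Proposition 7.2.** *Let $d\ge2$, let $M$ be diagonalizable with positive eigenvalues, and let $\varepsilon>0$. There is a pure equilibrium with bounded payoffs in which*
$$\mathbb P\big(\|DP(Y)-M\|<\varepsilon\big)>1-\varepsilon .$$

*Proof.* Write $M=\sum_i\lambda_ia_ib_i^{\mathsf T}$ with $\lambda_i>0$ and $\langle a_i,b_k\rangle=\delta_{ik}$. The pairs $\pm(\lambda_ib_i,a_i)$ form a layer. Guard it by a round layer. Take the frame with no inner types, a small radius $R$, masses $1/(2d)$ and values $v_g=(d/R)u_g$.

The prior covariance of values and orders is $M$. As $R\to0$, the posterior tends to the prior locally uniformly, so $DP\to M$ locally uniformly. Moreover $DP$ is uniformly bounded, and $\bar P(0)=0$ by symmetry. Hence $(R/d)\nabla J_{v_g}\to u_g$ uniformly on $\Pi$.

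For small $R$, it follows from (6) that $x_g$ is the unique maximizer on $\Pi$, and its gradient is interior to $\mathcal C_g$. By (b), $T$ is onto, and $T\theta=0$ can be solved with positive weights, including a small $\nu_0$. Apply Proposition 6.1. The added types have $\int(1+|v|)\,dm\to0$, so $DP$ converges locally uniformly to that of the frame. The law of $Y$ converges in total variation. Choosing $R$ small and then $r$ large proves the claim. ∎

**Example 7.3.** The matrix $\begin{pmatrix}-1&3\\-2&4\end{pmatrix}$ has eigenvalues $1$ and $2$. By Proposition 7.2, there is an equilibrium in which, with probability above $0.99$, a marginal purchase of the first asset lowers its price. By Theorem 6.2, there is also an equilibrium with this expected impact. In that equilibrium, noise traders in the first asset make money on average.

Theorem 6.2 also realizes $\begin{pmatrix}\varepsilon&-1\\1&\varepsilon\end{pmatrix}$ for every $\varepsilon>0$. For small $\varepsilon$, the expected price response is then almost perpendicular to the trade. By Proposition 2.1, any bounded payoff distribution producing this matrix has $\Delta/\varsigma\ge1/(2\sqrt2\,\varepsilon)$.

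## 8 Conclusion

With at least two assets and arbitrary bounded payoffs, the one-period Kyle game restricts expected price impact only through its noise-weighted trace. Symmetry, positive own impact and sign patterns across claims must therefore come from assumptions on payoffs or from equilibrium selection.

Our examples use a continuum of signals, and their orders need not be bounded. We have not determined whether finitely many signals suffice, or how close the payoff range can be brought to the lower bound of Proposition 2.1.
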